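# An Invariance Theorem for Logical Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the logical induction criterion determines a reasoner's limiting beliefs up to a constant factor. Two logical inductors over the same theory may use different algorithms and different deductive processes, yet a single constant bounds the ratio of their limiting probabilities on every sentence. We identify the common value by a formula in Kolmogorov complexity that mentions neither prices nor traders. Among the consequences: (1) the limit gives positive probability to an infinite bit sequence if and only if that sequence is K-trivial, so every logical inductor learns the same noncomputable sequences; (2) there is an exact criterion for an arbitrary theory to receive positive probability; and (3) for computable nondecreasing $g$, the limit stays within a factor $O(g(n))$ of the universal semimeasure on strings of length $n$ if and only if $\sum_n 1/g(n)$ converges.

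The proof uses a trader that only buys and a trader that only sells. The buyer shows that if a sentence is improbable, then every world satisfying it helps to describe it. The seller shows the converse.

## 1 Introduction

Two mathematicians who accept the same axioms will eventually agree about everything the axioms decide. Must they agree about anything else? Suppose both reason well and both think forever. Could there be undecidable sentences that one of them finds likelier than the other does by arbitrarily large factors?

For empirical prediction, the corresponding question has a classical answer. There are many universal semimeasures, but any two agree up to a constant factor. This invariance is what lets us speak of *the* universal prior. It holds because each universal semimeasure is enumerable and dominates all enumerable semimeasures.

Garrabrant, Benson-Tilsen, Critch, Nate Soares and Taylor (2016) proposed a standard for reasoning about logic. A *logical inductor* is a computable sequence of prices for sentences that no polynomial-time trader can exploit. Its prices converge to a probability measure $\mathbb P_\infty$ on the completions of the underlying theory. Many markets meet this standard, and the classical argument does not compare them: their limits are not enumerable, and a trader in one market cannot in general keep up with the prices in another.

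We ask how much freedom the criterion leaves in the limit. The answer is a constant factor.

Here is the idea, with the bookkeeping omitted. Suppose that various sentences $\phi$ end up much cheaper in one market than in another. A trader in the first market spends about $2^{-K(\phi)}$ on each, where $K$ is prefix complexity. That market is inexploitable, so the shares she accumulates have bounded total value in every world. A trader in the second market can therefore sell the same shares at bounded risk, and so his total revenue must be finite. Both markets are computable, so his revenues form an enumerable, summable weighting of sentences. Every such weighting is $O(2^{-K(\phi)})$. Hence the selling price was only a bounded multiple of the buying price after all.

### 1.1 Desiderata for an Account of the Limit

Garrabrant et al. prove that $\mathbb P_\infty$ obeys an Occam bound, gives positive probability to every consistent computably enumerable (c.e.) extension of its theory, and strictly dominates the universal semimeasure (their Theorems 4.6.3–4.6.6). Each of these results says that certain probabilities are not too small. A full account should supply the following.

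**Desideratum 1 (Invariance).** *It should say how the limits of different inductors are related.* (See Sections 3 and 4.1.)

**Desideratum 2 (Explicitness).** *It should give matching upper and lower bounds on the probability of each sentence.* (See Section 3.3.)

**Desideratum 3 (Exact Non-Dogmatism).** *It should say which infinite hypotheses receive positive probability.* (See Sections 4.2 and 4.3.)

**Desideratum 4 (Exact Domination).** *It should say how far the limit exceeds the universal semimeasure.* (See Section 4.4.)

We meet all four, for every logical inductor.

### 1.2 Related Work

The universal semimeasure and its invariance are due to Solomonoff (1964) and Zvonkin and Levin (1970). Demski (2012) constructed a computably approximable prior on sentences. Sawin and Demski (2013) and Mercier, Lopez-Wild and Spiegel (2026) prove limitations on approximable and definable priors for arithmetic.

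Besides the bounds just mentioned, the closest work we know is that of Eisenstat (2016), who showed that limits of logical inductors are dense under pointwise convergence. That concerns finitely many sentences at a time, and is compatible with our theorem because our constant depends on the inductors. We know of no earlier invariance theorem or two-sided formula for these limits. Our buying trader is modeled on the one that Garrabrant et al. use for the Occam bound.

Levin's (1976) neutral measures resemble logical inductors, since they too defeat all tests by means of a fixed point. They have no invariance theorem: Day and Miller (2013) showed that their sets of atoms range over the countable Scott ideals.

We borrow three ideas from algorithmic information theory. Lemma 6.2.1 is an analogue of Levin's (1984) conservation of information, for a measure that need not be computable. Maximizing complexity over a closed set of oracles, and enumerating the result by compactness, appears in the work of Andreev, Posobin and Shen (2017) on stopping time complexity. Finally, Section 4.3 relies on the theorem of Nies and Hirschfeldt that K-trivial sequences are low for $K$ (Nies 2005).

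### 1.3 Overview

Section 2 fixes notation and lists the results we import. Section 3 states the main theorems, and Section 4 their consequences. Section 5 constructs the two traders. Section 6 contains the remaining proofs, and Section 7 discusses the hypotheses and some open questions.

## 2 Notation

**Sentences and worlds.** We work in an effectively presented propositional language. A first-order theory is treated as propositional, with its atomic and quantified sentences as atoms. Throughout, $\Gamma$ is a consistent c.e. set of sentences. A *world* $W$ will always mean a propositionally consistent assignment of truth values to all sentences. The set $\mathcal{PC}(T)$ of worlds satisfying a set $T$ of sentences is compact.

A *measure over* $\Gamma$ is a Borel probability measure $\mu$ on worlds that is concentrated on $\mathcal{PC}(\Gamma)$. We write $\mu(\phi)$ and $\mu(T)$ for the measure of the worlds satisfying $\phi$ or $T$. Sets $U_1,U_2,\dots$ of worlds are *uniformly effectively open* if there is a computable array of sentences $\phi_{i,t}$ such that $\phi_{i,t}$ tautologically implies $\phi_{i,t+1}$, and $U_i$ consists of the worlds satisfying some $\phi_{i,t}$.

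**Logical inductors.** We recall the definitions of Garrabrant et al. A *market* is a computable map $(n,\phi)\mapsto\mathbb P_n(\phi)\in\mathbb Q\cap[0,1]$. A $\Gamma$-complete *deductive process* is a computable chain $D_1\subseteq D_2\subseteq\cdots$ of finite sets of sentences with $\mathcal{PC}(\bigcup_nD_n)=\mathcal{PC}(\Gamma)$.

On day $n$, a *trader* submits a finite sum $T_n=\sum_j\xi_j\cdot(\phi_j-\phi_j^{*n})$, where the symbol $\phi^{*m}$ evaluates to $\mathbb P_m(\phi)$. The coefficients $\xi_j$ are built from rationals and symbols $\phi^{*m}$ with $m\le n$, using $+$, $\times$, $\max$ and $1/\max(1,\cdot)$. Subexpressions may be named and reused. A sequence, and in particular a trader, is *efficiently computable* (e.c.) if its $n$th term can be written in time polynomial in $n$. A trader *exploits* the market if its set of plausible values

$$\Big\{W\Big(\sum_{m\le n}T_m\Big): n\ge1,\ W\in\mathcal{PC}(D_n)\Big\}$$

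is bounded below and unbounded above. A *logical inductor over* $\Gamma$ is a market that no e.c. trader exploits, relative to some $\Gamma$-complete process.

Logical inductors over $\Gamma$ exist, and the limits $\mathbb P_\infty(\phi)=\lim_n\mathbb P_n(\phi)$ define a measure over $\Gamma$ (their Theorems 3.6.1, 4.1.1 and 4.1.2).

**Complexity.** Logarithms are binary. Sentences, integers and tuples are coded as strings. Let $K^W$ be prefix complexity with oracle $W$, for a fixed universal oracle machine, and let $K$ be the version with the empty oracle. We use two standard facts (Downey and Hirschfeldt 2010).

- *Kraft's inequality.* For every $W$, we have $\sum_z2^{-K^W(z)}\le1$. The same bound holds for $\sum_p2^{-|p|}$ over halting programs.
- *The Kraft–Chaitin theorem.* Fix $B<\infty$ and an oracle machine that lists *requests* $(\ell,z)$ with $\ell\in\mathbb Z$. There is a $c$ such that, for every oracle $W$ on which the requests have total weight $\sum2^{-\ell}\le B$, each request satisfies $K^W(z)\le\ell+c$. In particular, if $f\ge0$ is summable and lower semicomputable relative to $A$, then $f(z)=O(2^{-K^A(z)})$.

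The *information* in $W$ about $z$ is

$$I(W:z):=K(z)-K^W(z).$$

It is an integer between $-O(1)$ and $K(z)$. It changes by $O(1)$ under *recoding*, that is, when $z$ is replaced by $z'$ and each is computable from the other by a program of bounded length. Appending an integer $k$ to $z$ raises each of the two complexities by between $-O(1)$ and $K(k)+O(1)$, so

$$|I(W:z,k)-I(W:z)|\le K(k)+O(1).\tag{2.1}$$

None of these constants depends on $W$.

**Bit sequences.** Let $M^A$ be a universal lower semicomputable continuous semimeasure relative to $A$, and $M$ the unrelativized one. Both $2^{-K(\sigma)}$ and $2^{-|\sigma|}$ are $O(M(\sigma))$. An infinite sequence $A$ is *K-trivial* if its prefixes satisfy $K(A_{\le n})\le K(n)+O(1)$. We use the following results; Bienvenu and Shen (2014) give an exposition of the first two.

- Noncomputable K-trivial sequences exist, but the halting set is not K-trivial.
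- If $A$ is K-trivial, then $K^A(z)\ge K(z)-O(1)$ for all $z$ (Nies 2005).
- Every K-trivial sequence is computable from a c.e. K-trivial set (Nies 2005).

**Asymptotics.** We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$. Implicit constants may depend on the theory and the inductors, but never on the sentence being priced.

## 3 The Invariance Theorem

This section sets up the framework for the following result.

> **Theorem 3.0.1 (Invariance).** Let $\mathbb P$ and $\mathbb P'$ be logical inductors over $\Gamma$. There is a constant $C$ such that, for every sentence $\phi$,
> $$C^{-1}\,\mathbb P_\infty(\phi)\le\mathbb P'_\infty(\phi)\le C\,\mathbb P_\infty(\phi).$$

We will describe the common value in two ways: by a formula, and by an extremal property.

### 3.1 Content

**Definition 3.1.1 (Common Information).** If $T$ is a set of sentences consistent with $\Gamma$, let

$$I_T(z):=\min_{W\in\mathcal{PC}(\Gamma\cup T)}I(W:z).$$

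We write $I_\phi$ for $I_{\{\phi\}}$.

Thus $I_T(z)$ is the number of bits that one is sure to save in describing $z$, given a world about which one knows only that it satisfies $\Gamma\cup T$.

**Definition 3.1.2 (Content).** The *content* of a sentence $\phi$ consistent with $\Gamma$ is

$$H_\Gamma(\phi):=\limsup_{n\to\infty}I_\phi(\phi,n)=\limsup_{n\to\infty}\ \min_{W\in\mathcal{PC}(\Gamma\cup\{\phi\})}\big(K(\phi,n)-K^W(\phi,n)\big).$$

If $\Gamma$ refutes $\phi$, we set $H_\Gamma(\phi):=\infty$.

Content differs from complexity. A sentence that spells out a thousand random bits has high content, because every world satisfying it has those bits on file. Its negation is just as complex, but holds in worlds that are no help in describing it. The auxiliary integer $n$ serves to remove a logarithmic error term.

### 3.2 Buyers and Sellers

The next two definitions concern a single measure, with no reference to time. Think of $a_i$ as the size of an order, $r_i$ as its limit price, and $F$ as the set of orders that get filled. In both definitions, $(a_i)$ and $(r_i)$ range over computable sequences of positive rationals.

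**Definition 3.2.1 (Buyer-Proof).** A measure $\mu$ over $\Gamma$ is *buyer-proof* if the following holds. Whenever $(\phi_i)$ is a computable sequence of sentences and $\sum_ia_ir_i<\infty$, there is a c.e. set $F\supseteq\{i:\mu(\phi_i)<r_i\}$ with

$$\sup_{W\in\mathcal{PC}(\Gamma)}\ \sum_{i\in F}a_iW(\phi_i)<\infty.$$

**Definition 3.2.2 (Seller-Proof).** A measure $\mu$ over $\Gamma$ is *seller-proof* if the following holds. Whenever $(U_i)$ is uniformly effectively open and $\sum_ia_i\mathbf 1_{U_i}$ is bounded on the set of all worlds, there is a c.e. set $F\supseteq\{i:\mu(U_i)>r_i\}$ with

$$\sum_{i\in F}a_ir_i<\infty.$$

The first says that a finite budget buys a bounded payoff. The second says that a bounded liability raises finite revenue.

### 3.3 Main Result

For the rest of the paper, $\mathbb P$ is a logical inductor over $\Gamma$, and $k(\phi):=\lfloor-\log\mathbb P_\infty(\phi)\rfloor$.

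> **Theorem 3.3.1 (Coding Theorem).** Over all sentences $\phi$,
> $$\mathbb P_\infty(\phi)\asymp2^{-H_\Gamma(\phi)}.$$
> Moreover, for $\phi$ consistent with $\Gamma$,
> $$|I_\phi(\phi)-k(\phi)|\le K(k(\phi))+O(1).$$

(Proof in: 6.3.)

Theorem 3.0.1 follows, since $H_\Gamma$ does not depend on $\mathbb P$. The error in the second formula is at most $(1+o(1))\log k(\phi)$. We show in Section 6.7 that the coefficient $1$ cannot in general be lowered.

**Theorem 3.3.2 (Extremality).** *A measure $\nu$ over $\Gamma$ is buyer-proof if and only if $\mathbb P_\infty=O(\nu)$. It is seller-proof if and only if $\nu=O(\mathbb P_\infty)$.* (Proof in: 6.4.)

Up to a constant, then, $\mathbb P_\infty$ is both the smallest measure that withstands buyers and the largest that withstands sellers.

## 4 Properties of the Limit

### 4.1 Agreement

The inequalities of Theorem 3.0.1 extend from sentences to Borel sets by the monotone class theorem. So all inductors over $\Gamma$ have the same null sets. If two limits predict any list of truth values in order, conditioning as they go, their cumulative log losses differ by at most $\log C$ in every world of $\mathcal{PC}(\Gamma)$.

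Agreement also survives a change of language.

**Theorem 4.1.1 (Invariance under Translation).** *Let $\mathbb P'$ be a logical inductor over a c.e. theory $\Gamma'$ in another language. Let $\pi$ be a computable translation of sentences that commutes with the Boolean connectives, such that $\Gamma\vdash\phi$ if and only if $\Gamma'\vdash\pi(\phi)$. Then $\mathbb P'_\infty(\pi(\phi))\asymp\mathbb P_\infty(\phi)$.* (Proof in: 6.4.)

For example, passing to a conservative extension changes the probabilities of the old sentences by at most a constant factor.

The coding theorem also constrains prices at finite times.

**Corollary 4.1.2 (Timely Disbelief).** *For an e.c. sequence of sentences $(\phi_n)$,*

$$\sup_{m\ge n}\mathbb P_m(\phi_n)\to0\quad\text{if and only if}\quad H_\Gamma(\phi_n)\to\infty.$$

*Proof.* The left side implies $\mathbb P_\infty(\phi_n)\to0$. The converse implication is a case of Persistence of Knowledge (Garrabrant et al., Theorem 4.2.3). Now apply Theorem 3.3.1. ∎

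So all inductors over $\Gamma$ learn to reject, promptly and permanently, the same e.c. sequences.

### 4.2 Non-Dogmatism

The next theorem applies to any set of sentences, whether or not it is enumerable.

**Theorem 4.2.1 (Exact Non-Dogmatism).** *Let $T$ be consistent with $\Gamma$. Then $\mathbb P_\infty(T)>0$ if and only if $\sup_zI_T(z)<\infty$. More precisely, with $s=-\log\mathbb P_\infty(T)\in[0,\infty]$ and with constants independent of $T$,*

$$s-O(1)\ \le\ \sup_zI_T(z)\ \le\ s+2\log(s+1)+O(1).$$

(Proof in: 6.5.)

A hypothesis is therefore dismissed exactly when there are strings that all of its worlds compress by arbitrarily large amounts.

### 4.3 Learning Infinite Sequences

In Theorems 4.3.1 and 4.4.1, let $b_1,b_2,\dots$ be a computable sequence of sentences such that every finite pattern of their truth values is consistent with $\Gamma$. Fresh propositional symbols will do. We identify a bit string $\sigma$ with the conjunction saying that $b_1,\dots,b_{|\sigma|}$ have the values given by $\sigma$.

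A predictor has finite total log loss on $A$ when its probabilities for the prefixes of $A$ stay bounded away from zero. For $M$, this happens just for the computable sequences. Logical inductors do better in the limit, and they all do better on the same sequences.

**Theorem 4.3.1 (Learning the K-Trivial Sequences).** *For an infinite bit sequence $A$, the following are equivalent.*

1. *$A$ is K-trivial.*
2. *$\inf_n\mathbb P_\infty(A_{\le n})>0$.*
3. *$M^A(\sigma)=O(\mathbb P_\infty(\sigma))$.*
4. *Every set of sentences that is c.e. in $A$ and consistent with $\Gamma$ has positive probability.*
5. *The set of worlds that compute $A$ has positive probability.*

*The implication $5\Rightarrow1$ does not require the sentences $b_i$.* (Proof in: 6.6.)

Items 3 and 4 say that the domination and uniform non-dogmatism theorems of Garrabrant et al. remain true with any K-trivial oracle added for free, and with no other oracle.

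**Corollary 4.3.2 (Certainty of Unsoundness).** *Suppose $\Gamma$ extends Peano arithmetic. Then $\mathbb P_\infty$-almost every world asserts that some program halts which in fact does not. Furthermore, every individual world has probability zero.*

*Proof.* A world in $\mathcal{PC}(\Gamma)$ asserts every true halting statement. If it asserts no false one, it computes the halting set. Such worlds form a null set by $5\Rightarrow1$.

A world of positive probability would be K-trivial by $5\Rightarrow1$, and hence computable from a c.e. K-trivial set. But a c.e. set that computes a completion of Peano arithmetic computes the halting set (Jockusch and Soare 1972). No K-trivial set $A$ does so, since $K^A\ge K-O(1)$ makes everything computable from $A$ K-trivial. ∎

### 4.4 Comparison with the Universal Semimeasure

**Theorem 4.4.1 (Exact Margin of Domination).** *Let $g:\mathbb N\to\mathbb N^+$ be computable and nondecreasing. Then*

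$$\mathbb P_\infty(\sigma)=O\big(g(|\sigma|)\,M(\sigma)\big)\quad\text{if and only if}\quad\sum_n\frac1{g(n)}<\infty.$$

(Proof in: 6.7.)

For instance, on strings of length $n$, the limit saves at most $\log n+(1+\varepsilon)\log\log n+O(1)$ bits of log loss over $M$. This is true for every $\varepsilon>0$ and false for $\varepsilon=0$. The proof shows that the divergent case is forced on *every* probability measure that dominates $M$. On this scale, $\mathbb P_\infty$ is as close to $M$ as such a measure can be.

### 4.5 Learning Statistical Laws

For some theories the limit is a familiar measure. Take the language whose only atoms are $b_1,b_2,\dots$, so that worlds are bit sequences. Let $\lambda$ be a computable probability measure on sequences. Let $\mathbf t$ be a universal integrable test for $\lambda$: a nonnegative lower semicomputable function with $\int\mathbf t\,d\lambda\le1$, such that every nonnegative lower semicomputable $\lambda$-integrable function is $O(\mathbf t)$ (see Gács 2021).

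The set $R=\{\mathbf t\le2\}$ is effectively closed and has $\lambda(R)\ge1/2$. So it is $\mathcal{PC}(\Gamma)$ for a consistent c.e. theory $\Gamma$.

**Theorem 4.5.1 (Chance from Typicality).** *For this $\Gamma$, we have $\mathbb P_\infty(\phi)\asymp\lambda(\phi\mid R)$.* (Proof in: 6.4.)

An inductor that is told only that the data are typical for $\lambda$ ends up with the probabilities of $\lambda$ on the typical data, up to a constant factor.

## 5 Construction

We now build the two traders. Both work through a list of standing orders, one order per day.

**Proposition 5.0.1.** *$\mathbb P_\infty$ is buyer-proof and seller-proof.*

### 5.1 Scheduling the Orders

Let $a_i$, $r_i$ and $\phi_{i,t}$ be computable. For the buyer, $\phi_{i,t}=\phi_i$ for all $t$. For the seller, $(\phi_{i,t})_t$ presents $U_i$.

Fix a program that prints each tuple $(i,t,a_i,r_i,\phi_{i,t})$ infinitely often, completing at most one tuple per step. On day $n$, run it for $n$ steps and take the last completed tuple, or a fixed one of the tuples if none is complete. Call its index $i_n$ and its sentence $\psi_n$. This schedule is e.c., and every pair $(i,t)$ is scheduled on infinitely many days.

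Write $[u]:=\max(0,\min(1,u))$. With $\eta=+1$ for the buyer and $\eta=-1$ for the seller, define

$$x_n:=\Big(a_{i_n}-\sum_{m<n,\ i_m=i_n}x_m\Big)\cdot\big[\,n\eta\,(r_{i_n}-\psi_n^{*n})\,\big],\qquad T_n:=\eta\,x_n\cdot(\psi_n-\psi_n^{*n}).$$

The equations for $x_1,\dots,x_n$ can be written in time polynomial in $n$, so both traders are e.c.

Evaluate these expressions at the market prices, and let $h_{i,n}:=\sum_{m\le n,\ i_m=i}x_m$. By induction, $x_n\ge0$ and $0\le h_{i,n}\le a_i$. The buyer trades only below the limit price, and the seller only above it. Put

$$F:=\{i:h_{i,n}=a_i\text{ for some }n\}.$$

The prices are computable rationals, so $F$ is c.e. If the bracket in $x_n$ equals $1$, then $i_n\in F$.

### 5.2 The Buyer

Suppose $B:=\sum_ia_ir_i<\infty$.

**Cheap orders are filled.** If $\mathbb P_\infty(\phi_i)<r_i$, then $\mathbb P_n(\phi_i)<r_i-1/n$ for all large $n$. Order $i$ is scheduled on one of those days, so $i\in F$.

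**The payoff is bounded.** In every world,

$$W\Big(\sum_{m\le n}T_m\Big)\ \ge\ \sum_ih_{i,n}W(\phi_i)-B\ \ge\ -B.$$

The trader does not exploit the market, so its plausible values have an upper bound $B'$. Every $W\in\mathcal{PC}(\Gamma)$ lies in every $\mathcal{PC}(D_n)$. Letting $n\to\infty$ gives $\sum_{i\in F}a_iW(\phi_i)\le B+B'$ for all such $W$. Hence $\mathbb P_\infty$ is buyer-proof.

### 5.3 The Seller

Suppose $\sum_ia_i\mathbf 1_{U_i}\le B$ in all worlds.

**Dear orders are filled.** If $\mathbb P_\infty(U_i)>r_i$, then $\mathbb P_\infty(\phi_{i,t})>r_i$ for some $t$. So $\mathbb P_n(\phi_{i,t})>r_i+1/n$ for all large $n$. The pair $(i,t)$ is scheduled on one of those days, so $i\in F$.

**The revenue is finite.** Since $W(\phi_{i,t})\le\mathbf 1_{U_i}(W)$, in every world

$$W\Big(\sum_{m\le n}T_m\Big)\ \ge\ \sum_ih_{i,n}r_i-B\ \ge\ -B.$$

Again the plausible values have an upper bound $B'$. Each $\mathcal{PC}(D_n)$ is nonempty, so $\sum_{i\in F}a_ir_i\le B+B'$. Hence $\mathbb P_\infty$ is seller-proof, which completes the proof of Proposition 5.0.1. ∎

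## 6 Proofs

### 6.1 Improbable Sentences Are Informative

**Lemma 6.1.1.** *Let $\mu$ be buyer-proof. There is a constant $c$ such that, for all sentences $\phi$, strings $y$ and integers $k$ with $\mu(\phi)<2^{-k}$, every $W\in\mathcal{PC}(\Gamma\cup\{\phi\})$ satisfies*

$$I(W:\phi,y,k)\ge k-c.$$

*Proof.* List without repetition the programs $p$ on which the universal machine, with the empty oracle, outputs a triple $(\phi_p,y_p,k_p)$. For each, place an order to buy $\phi_p$ with

$$a_p=2^{k_p-|p|},\qquad r_p=2^{-k_p}.$$

Then $\sum_pa_pr_p\le1$. Definition 3.2.1 gives a c.e. set $F$ and a bound $B$ such that

$$\sum_{p\in F}2^{k_p-|p|}\,W(\phi_p)\le B\qquad\text{for all }W\in\mathcal{PC}(\Gamma).$$

Consider the oracle machine that, given $W$, lists the request $\big(|p|-k_p,\ (\phi_p,y_p,k_p)\big)$ for each $p\in F$ with $W(\phi_p)=1$. By Kraft–Chaitin, there is one constant $c$ such that

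$$K^W(\phi_p,y_p,k_p)\le|p|-k_p+c$$

for all $W\in\mathcal{PC}(\Gamma)$ and all these $p$. If $\mu(\phi)<2^{-k}$, then a shortest program for $(\phi,y,k)$ belongs to $F$. Applying the inequality to that program proves the lemma. ∎

### 6.2 Informative Worlds Are Improbable

**Lemma 6.2.1.** *Let $\mu$ be seller-proof. There is a constant $c$ such that, for all strings $z$ and integers $k$,*

$$\mu\{W:I(W:z,k)>k+c\}\le2^{-k}.$$

*Proof.* For each triple $i=(z,k,\ell)$ with $\ell\in\mathbb N$, place an order to sell with

$$U_i=\{W:K^W(z,k)\le\ell\},\qquad a_i=2^{-\ell},\qquad r_i=2^{-k}.$$

A halting computation consults finitely many truth values, so the $U_i$ are uniformly effectively open. In every world,

$$\sum_ia_i\mathbf 1_{U_i}(W)=\sum_{z,k}2\cdot2^{-K^W(z,k)}\le2.$$

Definition 3.2.2 gives a c.e. set $F$ with $\sum_{(z,k,\ell)\in F}2^{-\ell-k}<\infty$. By Kraft–Chaitin with the empty oracle, there is an integer $c$ such that

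$$K(z,k)\le\ell+k+c\qquad\text{for all }(z,k,\ell)\in F.$$

Given $z$ and $k$, take $\ell=K(z,k)-k-c-1$. The event in the lemma is $\{W:K^W(z,k)\le\ell\}$. If $\ell<0$, it is empty. Otherwise the last display shows that $(z,k,\ell)\notin F$, so the event has measure at most $2^{-k}$. ∎

### 6.3 The Coding Theorem

**Lemma 6.3.1.** *If $\phi$ is consistent with $\Gamma$, then $k(\phi)$ is finite, and uniformly in $\phi$ and $y$,*

$$I_\phi\big(\phi,y,k(\phi)\big)=k(\phi)+O(1).$$

*Proof.* Both preceding lemmas apply to $\mathbb P_\infty$, by Proposition 5.0.1. If $\mathbb P_\infty(\phi)=0$, then for fixed $y$, Lemma 6.1.1 would give $k-c\le K(\phi,y,k)=O(\log k)$ as $k\to\infty$. So $k:=k(\phi)$ is finite, and

$$2^{-(k+1)}<\mathbb P_\infty(\phi)<2^{-(k-1)}.$$

By Lemma 6.1.1, every world in $\mathcal{PC}(\Gamma\cup\{\phi\})$ has $I(W:\phi,y,k-1)\ge k-O(1)$. Now apply Lemma 6.2.1 to $z=(\phi,y)$ and $k+1$. Its exceptional set has measure less than $\mathbb P_\infty(\phi)$, so some world in $\mathcal{PC}(\Gamma\cup\{\phi\})$ has $I(W:\phi,y,k+1)\le k+O(1)$. Replacing $k\pm1$ by $k$ is a recoding. ∎

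*Proof of Theorem 3.3.1.* If $\Gamma$ refutes $\phi$, both sides of the first formula vanish. Otherwise, $\mathbb P_n(\phi)$ is within a factor of $2$ of $\mathbb P_\infty(\phi)$ for all large $n$. For those $n$, the integer $k(\phi)$ differs by at most $1$ from $\lfloor-\log\mathbb P_n(\phi)\rfloor$, which is computable from $(\phi,n)$. So $(\phi,n,k(\phi))$ is a recoding of $(\phi,n)$, by programs whose lengths are bounded independently of $\phi$ and $n$.

Lemma 6.3.1 with $y=n$ now gives $I_\phi(\phi,n)=k(\phi)+O(1)$ for all large $n$. Hence $H_\Gamma(\phi)=k(\phi)+O(1)$, which is the first formula. For the second, take $y$ empty in Lemma 6.3.1 and apply (2.1). ∎

### 6.4 Extremality and Its Applications

**Lemma 6.4.1.** *If $\mu$ is buyer-proof and $\nu$ is seller-proof, both over $\Gamma$, then $\nu=O(\mu)$.*

*Proof.* Suppose $\nu(\phi)>2^{-k}$ and $\mu(\phi)<2^{-j}$. Lemma 6.2.1 for $\nu$, with $z=(\phi,j)$, gives a world $W\in\mathcal{PC}(\Gamma\cup\{\phi\})$ with $I(W:\phi,j,k)\le k+O(1)$. Lemma 6.1.1 for $\mu$, with $y=k$, gives $I(W:\phi,k,j)\ge j-O(1)$. Hence $j<k+d$ for a fixed integer $d$.

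Thus $\nu(\phi)>2^{-k}$ implies $\mu(\phi)\ge2^{-k-d}$. When $\nu(\phi)>0$, taking the least such $k$ gives $\nu(\phi)\le2^{d+1}\mu(\phi)$. ∎

*Proof of Theorem 3.3.2.* Both "only if" statements follow from Lemma 6.4.1 and Proposition 5.0.1.

For the converses, let $C$ be a positive integer. Suppose $\mathbb P_\infty\le C\nu$. Given buy orders for $\nu$, apply Definition 3.2.1 to $\mathbb P_\infty$ with limit prices $Cr_i$. The resulting set $F$ works for $\nu$. If instead $\nu\le C\mathbb P_\infty$, treat sell orders in the same way, with limit prices $r_i/C$. ∎

*Proof of Theorem 4.1.1.* The map $W'\mapsto W'\circ\pi$ sends worlds to worlds, and sends $\mathcal{PC}(\Gamma')$ into $\mathcal{PC}(\Gamma)$. It is onto $\mathcal{PC}(\Gamma)$. Indeed, if $W\in\mathcal{PC}(\Gamma)$, then the translation of any finite conjunction of sentences true in $W$ is consistent with $\Gamma'$, and compactness supplies a preimage.

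Let $\nu$ be the image of $\mathbb P'_\infty$ under this map, so that $\nu(\phi)=\mathbb P'_\infty(\pi(\phi))$. Translating a list of buy or sell orders by $\pi$ preserves its hypotheses. The set $F$ that Proposition 5.0.1 provides for $\mathbb P'_\infty$ then works for $\nu$, using surjectivity in the buyer's case. So $\nu$ is buyer-proof and seller-proof, and Theorem 3.3.2 applies. ∎

*Proof of Theorem 4.5.1.* Let $\nu=\lambda(\cdot\mid R)$, so that $\lambda(\cdot\cap R)\le\nu\le2\lambda$. We verify both definitions and apply Theorem 3.3.2.

For sell orders, take the c.e. set $F=\{i:2\lambda(U_i)>r_i\}$. Then

$$\sum_{i\in F}a_ir_i\le2\int\sum_ia_i\mathbf 1_{U_i}\,d\lambda<\infty.$$

For buy orders, write $R$ as the intersection of a computable decreasing sequence of clopen sets $R_s$. Enumerate $i$ into $F$ upon finding an $s$ for which $V_i:=\{W\in R_s:W(\phi_i)=1\}$ has $\lambda(V_i)<r_i$. This happens whenever $\nu(\phi_i)<r_i$. The function $\sum_{i\in F}a_i\mathbf 1_{V_i}$ is lower semicomputable and has integral at most $\sum_ia_ir_i$. It is therefore $O(\mathbf t)$, and so bounded on $R$, where it equals $\sum_{i\in F}a_iW(\phi_i)$. ∎

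### 6.5 Exact Non-Dogmatism

*Proof of Theorem 4.2.1.* If $\phi$ is a finite conjunction of members of $T$, then $I_T\ge I_\phi$. So Lemma 6.3.1 gives $\sup_zI_T(z)\ge k(\phi)-O(1)$. Since $\mathbb P_\infty(T)$ is the infimum of these $\mathbb P_\infty(\phi)$, the lower bound follows, including when $s=\infty$.

For the upper bound, suppose $s<\infty$ and let $k=\lfloor s\rfloor+1$. Then $\mathbb P_\infty(T)>2^{-k}$. For each $z$, Lemma 6.2.1 gives a world $W\in\mathcal{PC}(\Gamma\cup T)$ with $I(W:z,k)\le k+O(1)$. By (2.1),

$$I_T(z)\le k+K(k)+O(1)\le s+2\log(s+1)+O(1).\qquad∎$$

### 6.6 Learning the K-Trivial Sequences

*Proof of Theorem 4.3.1.* Constants in this proof may depend on $A$.

**1 implies 4.** Let $T$ be c.e. in $A$ and consistent with $\Gamma$. Put

$$f(z):=\min_{W\in\mathcal{PC}(\Gamma\cup T)}2^{-K^W(z)}.$$

Kraft's inequality in any one of these worlds gives $\sum_zf(z)\le1$. The inequality $f(z)\ge2^{-\ell}$ says that the effectively open set $\{W:K^W(z)\le\ell\}$ covers $\mathcal{PC}(\Gamma\cup T)$. By compactness, this holds exactly when $\Gamma\cup T$ proves one of the sentences presenting that set. So $f$ is lower semicomputable relative to $A$.

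Kraft–Chaitin and the K-triviality of $A$ now give

$$f(z)=O(2^{-K^A(z)})=O(2^{-K(z)}),$$

with constants depending on $T$. This says that $I_T$ is bounded above. Apply Theorem 4.2.1.

**1 implies 3.** Put

$$f(\sigma,k):=\min_{W\in\mathcal{PC}(\Gamma\cup\{\sigma\})}2^{-K^W(\sigma,k)}.$$

As above, $f$ is lower semicomputable. Any finite or infinite bit sequence $Y$ is realized by some world in $\mathcal{PC}(\Gamma)$. Kraft's inequality in that world gives $\sum_{\sigma\preceq Y}\sum_kf(\sigma,k)\le1$.

Since $M^A$ is a semimeasure, there is a measure of total mass at most $1$ on finite and infinite sequences that gives mass $M^A(\sigma)$ to the extensions of $\sigma$. Integrating the last inequality against it yields

$$\sum_{\sigma,k}M^A(\sigma)f(\sigma,k)\le1.$$

The summand is lower semicomputable relative to $A$. It is therefore $O(2^{-K^A(\sigma,k)})$, and hence $O(2^{-K(\sigma,k)})$. Dividing by $f(\sigma,k)$ gives $M^A(\sigma)=O(2^{-I_\sigma(\sigma,k)})$. Take $k=k(\sigma)$ and apply Lemma 6.3.1.

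**Each of 3 and 4 implies 2.** For 3, note that $\inf_nM^A(A_{\le n})>0$. For 4, take $T=\{A_{\le n}:n\ge1\}$.

**2 implies 5.** A world satisfying every $A_{\le n}$ computes $A$.

**5 implies 1.** There are countably many oracle machines, so one of them computes $A$ on a set $E$ of worlds with $\mathbb P_\infty(E)>2^{-k}$, for some fixed $k$. Uniformly in $n$ and $W\in E$,

$$K^W(A_{\le n},k)\le K(n)+O(1).$$

For each $n$, Lemma 6.2.1 gives some $W\in E$ with $I(W:A_{\le n},k)\le k+O(1)$. Adding the two inequalities gives $K(A_{\le n})\le K(n)+O(1)$. ∎

### 6.7 Exact Margin of Domination

*Proof of Theorem 4.4.1.*

**The convergent case.** A world satisfying a string $\tau$ can recover $\tau$ from its length. So $K^W(\tau,k)\le K(|\tau|,k)+O(1)$ for all such worlds, and Lemma 6.3.1 gives a converse to the Occam bound:

$$K(\tau)\le k(\tau)+K\big(|\tau|,k(\tau)\big)+O(1).\tag{6.1}$$

Suppose $\sum_n1/g(n)<\infty$. Give weight $1/g(N/2)$ to each pair $(N,k)$ in which $N\ge2$ is a power of two and $0\le k<N$. The total weight $\sum_j2^{j+1}/g(2^j)$ is finite by Cauchy condensation. Hence $K(N,k)\le\log g(N/2)+O(1)$ for these pairs.

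Let $|\sigma|=n\ge1$, and let $N$ be the power of two with $n<N\le2n$. Consider an extension $\tau$ of $\sigma$ of length $N$. If $k(\tau)<N$, then (6.1) gives

$$\mathbb P_\infty(\tau)\le2^{-k(\tau)}=O\big(g(N/2)\,2^{-K(\tau)}\big)=O\big(g(n)M(\tau)\big).$$

If $k(\tau)\ge N$, then $\mathbb P_\infty(\tau)\le2^{-N}=O(M(\tau))$. Summing over $\tau$, and using $\sum_\tau M(\tau)\le M(\sigma)$, gives $\mathbb P_\infty(\sigma)=O(g(n)M(\sigma))$.

**The divergent case.** This is a quantitative form of Solovay's observation that normalizing $M$ must change it by an unbounded factor (see Li and Vitányi 2008). We use only that $\mathbb P_\infty$ is a measure dominating $M$, which is item 3 of Theorem 4.3.1 for computable $A$.

For each $e\ge1$, run the following process, starting with $\tau$ empty. Approximate $M$ from below. Upon finding a bit $b$ with

$$M(\tau b)>\frac{2^{-e}}{g(|\tau|+1)},$$

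append the other bit to $\tau$ and continue. The rejected strings $\tau b$ are pairwise incomparable, so their $M$-values sum to at most $1$. Since $\sum_n1/g(n)=\infty$, the process makes only finitely many moves. Let $\tau_e$ be its final string.

The function $\sigma\mapsto\sum_{e:\,\sigma\preceq\tau_e}1/(e(e+1))$ is a lower semicomputable semimeasure. It is dominated by $M$, and hence by $\mathbb P_\infty$. So $\mathbb P_\infty(\tau_e)\ge c/e^2$ for some fixed $c>0$. One of the two children $\sigma_e$ of $\tau_e$ then has $\mathbb P_\infty(\sigma_e)\ge c/(2e^2)$. The process made no further move, so $g(|\sigma_e|)M(\sigma_e)\le2^{-e}$. The ratio of these two quantities is unbounded. ∎

**Sharpness of the error in Theorem 3.3.1.** Suppose that $I_\tau(\tau)\le k(\tau)+\alpha\log(k(\tau)+1)+O(1)$ held for all strings $\tau$, with $0\le\alpha<1$. For $|\tau|=N$ a power of two and $k(\tau)<N$, we could then replace (6.1) by

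$$K(\tau)\le k(\tau)+\alpha\log N+K(N)+O(1)\le k(\tau)+\log N+O(1),$$

because $K(N)=O(\log\log N)$ for powers of two. The summation in the convergent case would give $\mathbb P_\infty(\sigma)=O((|\sigma|+1)M(\sigma))$, contradicting the divergent case.

## 7 Discussion

The logical induction criterion attaches a prior to each consistent c.e. theory, unique up to a constant factor in the same sense as Solomonoff's. We close by examining the hypotheses.

### 7.1 Analysis

**Computability of the market is essential.** It is what makes the set of filled orders enumerable. Relativize the construction of Garrabrant et al. to the halting set, giving that oracle to both the market and the traders. The resulting prices resist every ordinary e.c. trader. By their relativized domination theorem, the limit gives positive probability to the halting sequence. By Theorem 4.3.1, no computable inductor's limit dominates it.

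**The constant depends on the inductors.** Take the empty theory and the empty deductive process, with atoms $b_i$. Some string $\sigma$ of length $n$ has $\mathbb P_\infty(\sigma)\le2^{-n}$. Let $\pi$ negate the atoms at the positions where $\sigma$ has a $1$. Then $\mathbb P'_m(\phi):=\mathbb P_m(\pi(\phi))$ is a logical inductor, since translating a trader by $\pi$ preserves its plausible values. But $\mathbb P'_\infty(\sigma)=\mathbb P_\infty(0^n)$, which is bounded away from zero independently of $n$.

### 7.2 Variations

One can strengthen the criterion by admitting more traders, such as all those running in exponential time. A computable market meeting the stronger criterion is still a logical inductor, so Theorem 3.3.1 applies to it. Stronger traders and faster deduction may change when a reasoner acquires its beliefs. They change its final beliefs by at most a constant factor.

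### 7.3 Open Questions

**Sampling.** The universal semimeasure is the output distribution of a universal machine on random input. Is there a comparably simple process, perhaps along the lines of Demski (2012), whose distribution on worlds is $\asymp2^{-H_\Gamma}$?

**Randomness.** By Theorem 4.1.1, the condition $\sup_n2^n\,\mathbb P_\infty(A_{\le n})<\infty$ depends only on $A$. Since $\mathbb P_\infty$ dominates $M$, it implies that $A$ is Martin-Löf random. Which random sequences satisfy it?

## References

Andreev, M., G. Posobin and A. Shen. 2017. "Plain stopping time and conditional complexities revisited." arXiv:1708.08100.

Bienvenu, L., and A. Shen. 2014. "K-trivial, K-low and MLR-low sequences: a tutorial." arXiv:1407.4259.

Day, A. R., and J. S. Miller. 2013. "Randomness for non-computable measures." *Transactions of the American Mathematical Society* 365.

Demski, A. 2012. "Logical prior probability." In *Artificial General Intelligence*, LNCS 7716.

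Downey, R. G., and D. R. Hirschfeldt. 2010. *Algorithmic Randomness and Complexity.* Springer.

Eisenstat, S. 2016. "Logical inductor limits are dense under pointwise convergence." Intelligent Agent Foundations Forum.

Gács, P. 2021. "Lecture notes on descriptional complexity and randomness." arXiv:2105.04704.

Garrabrant, S., T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. 2016. "Logical induction." arXiv:1609.03543.

Jockusch, C. G., and R. I. Soare. 1972. "Degrees of members of $\Pi^0_1$ classes." *Pacific Journal of Mathematics* 40.

Levin, L. A. 1976. "Uniform tests of randomness." *Soviet Mathematics Doklady* 17.

Levin, L. A. 1984. "Randomness conservation inequalities; information and independence in mathematical theories." *Information and Control* 61.

Li, M., and P. Vitányi. 2008. *An Introduction to Kolmogorov Complexity and Its Applications.* 3rd ed. Springer.

Mercier, A., J. Lopez-Wild and E. Spiegel. 2026. "At the edge of Putnam's program: limitative results for computable inductive logics." arXiv:2606.00363.

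Nies, A. 2005. "Lowness properties and randomness." *Advances in Mathematics* 197.

Sawin, W., and A. Demski. 2013. "Computable probability distributions which converge on $\Pi_1$ will disbelieve true $\Pi_2$ sentences." Technical report, Machine Intelligence Research Institute.

Solomonoff, R. J. 1964. "A formal theory of inductive inference," Parts I and II. *Information and Control* 7.

Zvonkin, A. K., and L. A. Levin. 1970. "The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms." *Russian Mathematical Surveys* 25 (6).
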